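# On the existence of optimal controls for semilinear elliptic equations with nonconvex dependence on the control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal control problem for a scalar, monotone semilinear elliptic equation with Neumann boundary condition is studied. The control takes values in a compact set and may enter both the equation and the cost nonlinearly. For data of class $C^1$ in the state, existence of an optimal control is proved under a pointwise sign condition on the minimizers of the Hamiltonian. This condition is strictly weaker than Filippov–Cesari convexity, and it holds automatically in the setting of Casas and Tröltzsch. If the nonlinearities do not depend on the space variable, it is necessary and sufficient for solvability with every additional bounded source and every additional $C^1$ state cost. The proof rests on a Kelley-type optimality condition that needs neither second derivatives nor continuous coefficients.

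**Key words.** optimal control, semilinear elliptic equation, existence without convexity, relaxed controls, generalized Legendre–Clebsch condition

**AMS subject classifications.** 49J20, 49J45, 49K20, 35J61

## 1. Introduction

We study the optimal control problem

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx,
$$

where $y_u$ solves

$$
Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma, \tag{1.1}
$$

and $\mathcal U_{ad}$ consists of the measurable functions with values in a compact set $K\subset\mathbb R^m$. The functions $f$ and $L$ are of class $C^1$ in $y$, and $f$ is nonincreasing in $y$. The precise assumptions are given in Section 2.

Casas and Tröltzsch [3] proved that (P) has a solution if $K$ is an interval and $L$ does not depend on $u$. They use Filippov's selection lemma [6] and the fact that $f(x,y,K)$ is an interval. The classical form of this argument [4, 9] requires convexity of the sets

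$$
Q(x,y)=\{(f(x,y,s),\,L(x,y,s)+t): s\in K,\ t\ge0\}.
$$

Without convexity, minimizing sequences may oscillate. Even adding a Tikhonov term to the problem of [3] can destroy existence; see Example 6.1. Our aim is to determine which nonconvexities are harmless.

We introduce the Hamiltonian and its set of minimizers,

$$
H(x,y,\varphi,s)=L(x,y,s)+\varphi f(x,y,s),\qquad M(x,y,\varphi)=\operatorname*{argmin}_{s\in K}H(x,y,\varphi,s).
$$

A number $\rho$ is called a *slope* at $(x,y,\varphi)$ if $s\mapsto H_y(x,y,\varphi,s)-\rho f(x,y,s)$ is constant on $M(x,y,\varphi)$. Our condition is the following.

**(C)** *For a.a. $x\in\Omega$ and all $(y,\varphi)\in\mathbb R^2$, the set $f(x,y,M(x,y,\varphi))$ is an interval, or there is no nonnegative slope at $(x,y,\varphi)$.*

Single points count as intervals. Convexity of $Q$ means that the first alternative always holds; see Remark 4.2. Condition (C) is unchanged if functions of $(x,y)$ are added to $f$ and $L$. The main results are these.

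- Under (C), problem (P) has a solution (Theorem 4.1).
- If $f$ and $L$ do not depend on $x$, then (C) is necessary and sufficient for solvability with every additional bounded source and every additional $C^1$ state cost (Theorem 5.2(i)).
- In the same $x$-independent case, solvability for all bounded sources and all Lipschitz state costs forces convexity of $Q$ (Theorem 5.2(iii)). Thus the gain over the classical theory comes from differentiability in the state.

Existence without convexity has been studied before. We mention Raymond [16] and Lou [10], who combines relaxation with the maximum principle to exclude oscillations, as we also do. Their results are sufficient conditions under structural hypotheses on the data. They may apply to particular costs when (C) fails, and we do not claim to contain them. For convex control costs, see the recent survey [2].

The idea closest to ours is due to Mazari, Nadin, and Privat [13]; see also [5, 12, 14]. For certain bilinear problems, they exclude non-bang-bang solutions by perturbations supported in the singular set, for which a gradient term dominates the second variation. The sign of the slope in (C) is an elliptic counterpart of Kelley's condition for singular arcs [7]. Other second order conditions for singular elliptic controls are found in [11].

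Under our assumptions no second variation exists. We use instead a needle variation combined with a feedback term, which makes the first order remainder negligible. To our knowledge, this construction and the characterization by (C) are new.

Section 2 contains the assumptions and the relaxed problem. The optimality conditions are derived in Section 3. Sufficiency and necessity of (C) are proved in Sections 4 and 5, and Section 6 gives two examples.

## 2. Assumptions and preliminary results

The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$ is uniformly elliptic, with $a_{ij},a_0\in L^\infty(\Omega)$, $a_0\ge0$, and $a_0\not\equiv0$.

**(A2)** $K\subset\mathbb R^m$ is nonempty and compact. The functions $f,L:\Omega\times\mathbb R\times K\to\mathbb R$ are measurable in $x$ and differentiable in $y$. For a.a. $x$, the functions $f,L,f_y,L_y$ are continuous in $(y,s)$, and $f_y\le0$. Moreover, $\max_{s}|L(\cdot,0,s)|\in L^1(\Omega)$. There is $p\in(n/2,\infty)$ such that, for every $R>0$, some $\psi_R\in L^p(\Omega)$ satisfies

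$$
|f|+|f_y|+|L_y|\le\psi_R(x)\quad\text{for a.a. }x,\ \text{all }|y|\le R,\ \text{and all } s\in K.
$$

The $C^2$ data of [3] satisfy (A2). The bilinear form

$$
a(y,v)=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_{x_i}y\,\partial_{x_j}v+a_0yv\Big)dx
$$

is continuous and coercive on $H^1(\Omega)$. All equations carry the homogeneous conormal boundary condition and are understood weakly. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$.

Let $G$ and $G^*$ be the solution operators of $A$ and $A^*$. For some $\vartheta>0$, both are bounded from $L^p(\Omega)$ to $H^1(\Omega)\cap C^{0,\vartheta}(\bar\Omega)$; see [15]. They satisfy $\int_\Omega g_1\,Gg_2\,dx=\int_\Omega g_2\,G^*g_1\,dx$.

**Lemma 2.1.** *Let $c,g\in L^p(\Omega)$ with $c\ge0$. The equation $Az+cz=g$ has a unique solution $z\in H^1(\Omega)$. It is continuous on $\bar\Omega$, satisfies $|z|\le G|g|$, and is nonnegative if $g\ge0$. The same holds for $A^*$ and $G^*$.*

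*Proof.* Since $H^1(\Omega)\subset L^{2p'}(\Omega)$, the Lax–Milgram theorem applies. If $g\ge0$, testing with $z^-$ gives $z\ge0$. In this case $(A+c)(Gg-z)=cGg\ge0$, so $z\le Gg$. Splitting a general $g$ into its positive and negative parts yields $|z|\le G|g|$. Finally, $z=G(g-cz)$ is continuous. ∎

A *relaxed control* is a weakly measurable family $\mu=(\mu_x)_{x\in\Omega}$ of probability measures on $K$. We write $g(x,\mu)=\int_Kg(x,s)\,d\mu_x(s)$ and identify $u\in\mathcal U_{ad}$ with $(\delta_{u(x)})_x$. Convergence $\mu^k\to\mu$ means

$$
\int_\Omega g(x,\mu^k)\,dx\to\int_\Omega g(x,\mu)\,dx
$$

for every Carathéodory function $g$ with $\max_s|g(\cdot,s)|\in L^1(\Omega)$. Every sequence of relaxed controls has a convergent subsequence, and every relaxed control is the limit of a sequence in $\mathcal U_{ad}$ [17, Section IV.2]. Replacing $u$ by $\mu$ in (1.1) and in $J$ defines the relaxed problem (RP).

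We also use two selection results [1, Theorems 18.19 and 18.17].

- The minimizers of a Carathéodory function over a measurable multifunction with nonempty compact values in $K$ form a multifunction of the same kind, and it has a measurable selection.
- (Filippov) If $g:\Omega\times K\to\mathbb R^\ell$ is a Carathéodory function with $0\in g(x,K)$ a.e., then $g(x,u(x))=0$ a.e. for some $u\in\mathcal U_{ad}$.

We fix $R_0=1+\|G\max_s|f(\cdot,0,s)|\|_\infty$ and $\psi=\psi_{R_0}$.

**Theorem 2.2.** *Every relaxed control $\mu$ has a unique state $y_\mu\in H^1(\Omega)\cap C(\bar\Omega)$, and $\|y_\mu\|_\infty\le R_0-1$. If $\mu^k\to\mu$, then $y_{\mu^k}\to y_\mu$ in $H^1(\Omega)\cap C(\bar\Omega)$ and $J(\mu^k)\to J(\mu)$. Consequently, (RP) has a solution and $\min\text{(RP)}=\inf\text{(P)}$.*

*Proof.* Let $T$ be the truncation to $[-R_0,R_0]$. By Schauder's theorem, $y\mapsto Gf(\cdot,Ty,\mu)$ has a fixed point $y\in C(\bar\Omega)$. We can write $f(x,Ty,\mu)=f(x,0,\mu)-cy$ with $0\le c\le\psi$. Lemma 2.1 gives $\|y\|_\infty\le R_0-1$, hence $Ty=y$. Uniqueness follows from $f_y\le0$ and coercivity.

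Let $\mu^k\to\mu$. The states $y_k=y_{\mu^k}$ are bounded in $H^1(\Omega)\cap C^{0,\vartheta}(\bar\Omega)$. Along a subsequence, they converge uniformly and weakly in $H^1(\Omega)$ to some $y$. By (A2), $f(\cdot,y_k,\mu^k)\rightharpoonup f(\cdot,y,\mu)$ in $L^p(\Omega)$. Thus $y=y_\mu$, and the whole sequence converges. Testing the equation for $y_k-y$ with $y_k-y$ gives strong convergence in $H^1(\Omega)$. Convergence of the costs follows from $|L_y|\le\psi$ and the definition of $\mu^k\to\mu$. ∎

## 3. Necessary optimality conditions

In this section, $\bar\mu$ is a solution of (RP) with state $\bar y$. The adjoint state $\bar\varphi\in H^1(\Omega)\cap C(\bar\Omega)$ solves

$$
A^*\bar\varphi=f_y(x,\bar y,\bar\mu)\bar\varphi+L_y(x,\bar y,\bar\mu).
$$

We set $\bar H(x,s)=H(x,\bar y(x),\bar\varphi(x),s)$, $\bar M(x)=M(x,\bar y(x),\bar\varphi(x))$, and

$$
\begin{aligned}
F(x,s)&=f(x,\bar y,s)-f(x,\bar y,\bar\mu),\\
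B(x,s)&=H_y(x,\bar y,\bar\varphi,s)-H_y(x,\bar y,\bar\varphi,\bar\mu),\\
\omega(x,t)&=\max_{|\tau|\le t,\ s\in K}|H_y(x,\bar y+\tau,\bar\varphi,s)-H_y(x,\bar y,\bar\varphi,s)|.
\end{aligned}
$$

By dominated convergence, $\omega(\cdot,t)\to0$ in $L^p(\Omega)$ as $t\to0$.

Let $\mu$ be any relaxed control and $z=y_\mu-\bar y$. The mean value theorem gives

$$
Az+cz=F(x,\mu)\quad\text{with some }0\le c\le\psi. \tag{3.1}
$$

The state and adjoint equations imply

$$
\int_\Omega\bar\varphi\,[f(x,y_\mu,\mu)-f(x,\bar y,\bar\mu)]\,dx=a(z,\bar\varphi)=\int_\Omega H_y(x,\bar y,\bar\varphi,\bar\mu)z\,dx.
$$

Therefore,

$$
\begin{aligned}
0\le J(\mu)-J(\bar\mu)&=\int_\Omega\big[H(x,y_\mu,\bar\varphi,\mu)-\bar H(x,\bar\mu)-H_y(x,\bar y,\bar\varphi,\bar\mu)z\big]dx\\
&\le\int_\Omega\big[\bar H(x,\mu)-\bar H(x,\bar\mu)+B(x,\mu)z+\omega(x,\|z\|_\infty)|z|\big]dx.
\end{aligned}\tag{3.2}
$$

We first recover the Pontryagin principle.

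**Lemma 3.1.** *For a.a. $x$, the measure $\bar\mu_x$ is concentrated on $\bar M(x)$.*

*Proof.* Take a measurable selection $u$ of $\bar M$ and $\mu=\bar\mu+\varepsilon(\delta_u-\bar\mu)$. Then $B(x,\mu)=\varepsilon B(x,u)$, and $\|z\|_\infty\le C\varepsilon$ by (3.1). Dividing (3.2) by $\varepsilon$ and letting $\varepsilon\to0$, we obtain $\int_\Omega[\min_s\bar H(x,s)-\bar H(x,\bar\mu)]\,dx\ge0$. The integrand is nonpositive, so it vanishes a.e. ∎

The next lemma provides the variation for the Kelley-type condition. Its main point is (3.5), which bounds a weighted $L^1$ norm of $\zeta$ by its energy $N$.

**Lemma 3.2.** *Let $E\subset\Omega$ be measurable with $|E|>0$, and let $\varepsilon>0$. There is a constant $C_*$ with the following property. For every $\lambda\ge1$ and every nonnegative $\eta\in L^p(\Omega)$, there is a measurable set $D\subset E$ such that the solution of*

$$
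A\zeta+\lambda\chi_E\zeta=\chi_D,
$$

*the function $w=\chi_D-\lambda\chi_E\zeta$, and the number $N=\int_D\zeta\,dx$ satisfy*

$$
0\le\zeta\le\lambda^{-1},\qquad |w|\le\chi_E,\qquad \|w\|_1\le2|B_1|\lambda^{-n/2}, \tag{3.3}
$$

$$
N>0,\qquad \lambda\|\zeta\|_2^2\le\varepsilon N, \tag{3.4}
$$

$$
\int_\Omega\eta\zeta\,dx\le C_*\|\eta\|_1N. \tag{3.5}
$$

*Here $B_1$ is the unit ball of $\mathbb R^n$.*

*Proof.* Let $\gamma>0$, to be fixed later. Points have zero capacity for $n\ge2$. Hence there are $\tau\in(0,1]$ and $v_0\in H^1(\mathbb R^n)$ with $v_0=1$ on $B_\tau(0)$ and $\|v_0\|^2_{H^1(\mathbb R^n)}\le\gamma$. The constants $C,C_1,c_1$ below depend only on $\Omega$, $A$, and $|E|$.

*Step 1. Choice of $D$.* Put $\tilde\eta=1+\eta/\|\eta\|_1$, with $\tilde\eta=1$ if $\eta=0$. Let $q\ge0$ solve $A^*q+\lambda\chi_Eq=\tilde\eta$. Testing with $1$ gives $\lambda\int_Eq\,dx\le|\Omega|+1$. Thus the set

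$$
E'=\{x\in E:\lambda q(x)\le C_1\},\qquad C_1=2(|\Omega|+1)/|E|,
$$

has measure at least $|E|/2$.

Let $r=\tau\lambda^{-1/2}$. Since $\Omega$ is covered by at most $Cr^{-n}$ balls of radius $r$, there is $x_0$ such that $D=E'\cap B_r(x_0)$ satisfies

$$
c_1\tau^n\lambda^{-n/2}\le|D|\le|B_1|\lambda^{-n/2},\qquad c_1>0. \tag{3.6}
$$

By duality,

$$
\|\zeta\|_1\le\int_\Omega\tilde\eta\zeta\,dx=\int_Dq\,dx\le C_1|D|/\lambda. \tag{3.7}
$$

*Step 2. Proof of (3.3).* We have $\zeta\ge0$ and

$$
(A+\lambda\chi_E)(\lambda^{-1}-\zeta)=a_0\lambda^{-1}+\chi_E-\chi_D\ge0.
$$

Hence $\lambda\zeta\le1$ and $|w|\le\chi_E$. Testing the equation for $\zeta$ with $1$ yields $\lambda\int_E\zeta\,dx\le|D|$, so $\|w\|_1\le2|D|$.

*Step 3. Proof of (3.4) and (3.5).* Testing with $\zeta$ shows that

$$
N=a(\zeta,\zeta)+\lambda\int_E\zeta^2\,dx.
$$

The function $v(x)=v_0(\sqrt\lambda(x-x_0))$ equals $1$ on $D$, and $\|v\|_{H^1(\Omega)}^2+\lambda\|v\|_2^2\le2\gamma\lambda^{1-n/2}$. Testing with $v$, we find

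$$
|D|^2=\Big(a(\zeta,v)+\lambda\int_E\zeta v\,dx\Big)^2\le C\gamma\lambda^{1-n/2}N. \tag{3.8}
$$

In particular, $N>0$. By (3.7) and (3.8), $\|\zeta\|_1^2\le C\gamma\lambda^{-(n+2)/2}N$. Nash's inequality on $\Omega$ now gives

$$
\|\zeta\|_2^2\le C\|\zeta\|_{H^1(\Omega)}^{\frac{2n}{n+2}}\|\zeta\|_1^{\frac4{n+2}}\le C\gamma^{\frac2{n+2}}\lambda^{-1}N.
$$

We fix $\gamma$ so that $C\gamma^{2/(n+2)}\le\varepsilon$. This proves (3.4), and it fixes $\tau$ independently of $\lambda$ and $\eta$. Finally, (3.8) and the lower bound in (3.6) give $|D|/\lambda\le C\gamma c_1^{-1}\tau^{-n}N$. Inserting this in (3.7), we obtain (3.5). ∎

Let $s_-(x)$ and $s_+(x)$ be measurable selections of the minimizers and maximizers of $F(x,\cdot)$ on $\bar M(x)$. Since $F(x,\bar\mu)=0$, Lemma 3.1 yields $F(x,s_-)\le0\le F(x,s_+)$ a.e. We define the *singular set*

$$
S=\{x\in\Omega:F(x,s_-(x))<0<F(x,s_+(x))\}.
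$$

**Theorem 3.3.** *There is a measurable function $\rho:S\to[0,\infty)$ such that, for a.a. $x\in S$,*

$$
B(x,s)=\rho(x)F(x,s)\quad\forall s\in\bar M(x). \tag{3.9}
$$

*Thus $\rho(x)$ is a nonnegative slope at $(x,\bar y(x),\bar\varphi(x))$.*

*Proof. Step 1.* Let $\mu$ be a relaxed control with $\mu_x=\bar\mu_x$ outside $S$. For a.a. $x\in S$, assume that $\mu_x$ is concentrated on $\bar M(x)$, has atoms at $s_-(x)$ and $s_+(x)$, and satisfies $F(x,\mu)=0$. We claim that $B(x,\mu)=0$ a.e.

Indeed, $y_\mu=\bar y$. Since $\bar H(x,\mu)=\bar H(x,\bar\mu)$, we also have $J(\mu)=J(\bar\mu)$. So $\mu$ solves (RP). Let $\varphi$ be its adjoint state. By Lemma 3.1, $s_-$ and $s_+$ minimize both $H(x,\bar y,\varphi,\cdot)$ and $H(x,\bar y,\bar\varphi,\cdot)$ for a.a. $x\in S$. Subtraction gives

$$
(\varphi-\bar\varphi)\,[F(x,s_+)-F(x,s_-)]=0,
$$

so $q=\varphi-\bar\varphi$ vanishes a.e. in $S$. On the other hand,

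$$
A^*q-f_y(x,\bar y,\mu)q=B(x,\mu),
$$

and the right-hand side vanishes outside $S$. Testing with $q$ gives $q=0$, which proves the claim.

*Step 2. Proof of (3.9).* For $x\in S$, let $\nu_x$ be the convex combination of $\delta_{s_-}$ and $\delta_{s_+}$ with $F(x,\nu)=0$. Step 1 gives $B(x,\nu)=0$, that is,

$$
\rho(x):=\frac{B(x,s_+)}{F(x,s_+)}=\frac{B(x,s_-)}{F(x,s_-)}.
$$

Let $s_0(x)$ be a measurable maximizer of $|B(x,\cdot)-\rho(x)F(x,\cdot)|$ on $\bar M(x)$. Combine $\delta_{s_0}$ with $\delta_{s_-}$ if $F(x,s_0)\ge0$, and with $\delta_{s_+}$ otherwise, to obtain a probability measure $\nu'_x$ with $F(x,\nu')=0$. The weight of $\delta_{s_0}$ is positive.

Step 1, applied to $(\nu+\nu')/2$ on $S$, shows that $B(x,\nu')=0$. Since $B-\rho F$ vanishes at $s_\pm$, it also vanishes at $s_0$. This proves (3.9).

*Step 3. Proof of $\rho\ge0$.* Suppose the contrary. Then there are $\sigma\in(0,1)$ and $E\subset S$ with $|E|>0$ such that

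$$
-\sigma^{-1}\le\rho\le-\sigma,\qquad F(x,s_+)\ge\sigma,\qquad F(x,s_-)\le-\sigma\quad\text{in }E.
$$

Choose $C_2$ such that $\|G^*|w|\|_\infty\le C_2\lambda^{-n/(2p)}$ for every $w$ satisfying (3.3). For large $\lambda$, put

$$
\begin{gathered}
t_\lambda=(1+\|G\psi\|_\infty)/\lambda,\qquad\omega_\lambda=\omega(\cdot,t_\lambda),\\
\eta_\lambda=\omega_\lambda+\psi\,\big(G^*\omega_\lambda+C_2\lambda^{-n/(2p)}\big).
\end{gathered}
$$

Then $0\le\eta_\lambda\in L^p(\Omega)$ and $\|\eta_\lambda\|_1\to0$ as $\lambda\to\infty$. We apply Lemma 3.2 with $\varepsilon=\sigma^2/2$ and $\eta=\eta_\lambda$.

Set $s=s_+$ where $w>0$ and $s=s_-$ where $w<0$. On these sets define

$$
\mu_x=\bar\mu_x+\theta(x)(\delta_{s(x)}-\bar\mu_x),\qquad \theta=\frac{\sigma w}{F(x,s)}\in[0,1],
$$

and let $\mu_x=\bar\mu_x$ elsewhere. With $\rho w$ understood as zero outside $E$, we have

$$
\bar H(x,\mu)=\bar H(x,\bar\mu),\qquad F(x,\mu)=\sigma w,\qquad B(x,\mu)=\sigma\rho w.
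$$

Let $z=y_\mu-\bar y$ and $\xi=z-\sigma\zeta$. Since $A\zeta=w$, equation (3.1) yields $A\xi+c\xi=-\sigma c\zeta$. By Lemma 2.1,

$$
|\xi|\le G(\psi\zeta),\qquad |z|\le\zeta+G(\psi\zeta)\le t_\lambda.
$$

Inserting this in (3.2) and using $\sigma|\rho|\le1$, we get

$$
\begin{aligned}
0&\le\sigma^2\int_E\rho w\zeta\,dx+\int_\Omega\big[\omega_\lambda\zeta+(|w|+\omega_\lambda)G(\psi\zeta)\big]dx\\
&\le\sigma^2\int_E\rho w\zeta\,dx+\int_\Omega\eta_\lambda\zeta\,dx.
\end{aligned}
$$

In the last step, $G$ was moved to the other factor by duality. From (3.4),

$$
\int_E\rho w\zeta\,dx=\int_D\rho\zeta\,dx+\lambda\int_E|\rho|\zeta^2\,dx\le-\sigma N+\frac\varepsilon\sigma N=-\frac\sigma2N.
$$

Together with (3.5), this gives

$$
0\le\Big(-\frac{\sigma^3}2+C_*\|\eta_\lambda\|_1\Big)N.
$$

Since $N>0$ and $C_*$ does not depend on $\lambda$, this is false for large $\lambda$. ∎

## 4. Existence of optimal controls

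**Theorem 4.1.** *Assume (A1), (A2), and (C). Then (P) has at least one solution. More precisely, for every solution $\bar\mu$ of (RP) there is a solution $\bar u$ of (P) with the same state.*

*Proof.* A solution $\bar\mu$ of (RP) exists by Theorem 2.2. We claim that

$$
0\in F(x,\bar M(x))\quad\text{for a.a. }x\in\Omega.
$$

If $x\notin S$, one of the values $F(x,s_\pm)$ is zero. For a.a. $x\in S$, Theorem 3.3 provides a nonnegative slope. By (C), the set $F(x,\bar M(x))$ is then an interval. It contains numbers of both signs, hence also zero.

By the claim and Lemma 3.1, Filippov's lemma applies to

$$
g(x,s)=\big(F(x,s),\ \bar H(x,s)-\bar H(x,\bar\mu)\big).
$$

We obtain $\bar u\in\mathcal U_{ad}$ with $f(x,\bar y,\bar u)=f(x,\bar y,\bar\mu)$ and $L(x,\bar y,\bar u)=L(x,\bar y,\bar\mu)$ a.e. Thus $y_{\bar u}=\bar y$ and $J(\bar u)=J(\bar\mu)=\inf\text{(P)}$. ∎

**Remark 4.2.** Fix $(x,y)$ and omit it from the notation. Then $Q$ is convex if and only if $f(M(\varphi))$ is an interval for every $\varphi$.

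Indeed, $f(M(\varphi))$ is the projection of the subset of $Q$ on which $(w,\ell)\mapsto\ell+\varphi w$ is minimal. This proves one implication. For the other, let $(w,\ell)$ lie on the lower boundary of $\operatorname{co}Q$.

- If $w$ is interior to $\operatorname{co}f(K)$, there is a nonvertical supporting line at $(w,\ell)$. Hence $(w,\ell)\in\operatorname{co}(f,L)(M(\varphi))$ for some $\varphi$. If $f(M(\varphi))$ is an interval, this gives $(w,\ell)\in Q$.
- If $w$ is an endpoint, all points in a convex combination representing $(w,\ell)$ have abscissa $w$. Again $(w,\ell)\in Q$.

Thus Theorem 4.1 contains the Filippov–Cesari theorem for (P) under (A1) and (A2). It also contains the existence theorem of [3], where $Q=f(K)\times[L,\infty)$ is convex.

A convenient sufficient condition for (C) is the following. Here $[g]$ stands for the difference $g(x,y,s_1)-g(x,y,s_2)$.

**(C⁺)** *For a.a. $x$, all $(y,\varphi)$, and all distinct $s_1,s_2\in M(x,y,\varphi)$,*

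$$
[f]\,[L_y]-[L]\,[f_y]<0.
$$

Since $[L]=-\varphi[f]$ on $M$, the left-hand side equals $[f][H_y]$. It equals $\rho[f]^2$ if $\rho$ is a slope. Hence (C⁺) implies (C), and it makes $f(x,y,\cdot)$ injective on $M(x,y,\varphi)$.

**Corollary 4.3.** *Under (C), every minimizing sequence $\{u_k\}$ of (P) has a subsequence whose states converge in $H^1(\Omega)\cap C(\bar\Omega)$ to the state of an optimal control $\bar u$. Under (C⁺), this subsequence can be chosen so that $u_k\to\bar u$ in $L^q(\Omega)^m$ for all $q<\infty$.*

*Proof.* A subsequence converges to a solution $\bar\mu$ of (RP). Theorems 2.2 and 4.1 give the first assertion.

Under (C⁺), Theorem 3.3 implies $|S|=0$. So for a.a. $x$, the function $F(x,\cdot)$ does not change sign on $\bar M(x)$. Therefore $\bar\mu_x$ is concentrated on $\{s\in\bar M(x):F(x,s)=0\}$, which is the single point $\bar u(x)$. It remains to take $g(x,s)=|s-\bar u(x)|^q$ in the definition of convergence. ∎

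## 5. Necessity of the condition

In this section, $f$ and $L$ do not depend on $x$. Given $e\in L^\infty(\Omega)$ and a state cost $L_0(x,y)$, we denote by $(\mathrm P_{e,L_0})$ the problem with data $f+e$ and $L+L_0$. The symbols $H$, $M$, and $Q$ still refer to $f$ and $L$.

As in the examples of [3], we adapt the data to a prescribed state. Global optimality is verified with a state-dependent multiplier, in the spirit of Krotov [8].

Let $(y_0,\varphi_0)\in\mathbb R^2$ and $M_0=M(y_0,\varphi_0)$. Suppose that $f(y_0,M_0)$ is not an interval, and choose

$$
w_0\in\operatorname{co}f(y_0,M_0)\setminus f(y_0,M_0).
$$

For $\rho\ge0$ and $b\in\mathbb R$, we define

$$
\begin{gathered}
h_0=\min_{s\in K}H(y_0,\varphi_0,s),\qquad \Phi(t,s)=H(y_0+t,\varphi_0-\rho t,s)-h_0-bt,\\
e=a_0y_0-w_0,\qquad g=a_0\varphi_0-b-\rho w_0.
\end{gathered}
$$

Notice that $\Phi(0,s)\ge0$, with equality exactly on $M_0$. Let $R>0$ bound $\|y_\mu-y_0\|_\infty$ for all relaxed states of the equation with source $e$. This number does not depend on $L_0$.

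**Lemma 5.1.** *Let $L_0$ be a Carathéodory function that is bounded for bounded $y$. Assume that*

$$
\Phi(t,s)+L_0(x,y_0+t)-L_0(x,y_0)-g(x)t>0 \tag{5.1}
$$

*for a.a. $x$, all $0<|t|\le R$, and all $s\in K$. Then $(\mathrm P_{e,L_0})$ has no solution.*

*Proof.* Let $\bar\mu$ be a constant probability measure on $M_0$ with $f(y_0,\bar\mu)=w_0$. Its state is $y_0$, and $L(y_0,\bar\mu)=h_0-\varphi_0w_0$. For any relaxed control $\mu$, the function $z=y_\mu-y_0$ solves $Az=f(y_\mu,\mu)-w_0$. Testing with $\varphi_0-\rho z$ gives

$$
\int_\Omega(\varphi_0-\rho z)\big(f(y_\mu,\mu)-w_0\big)dx=\int_\Omega a_0\varphi_0z\,dx-\rho\,a(z,z).
$$

Consequently, the cost $J$ of $(\mathrm P_{e,L_0})$ satisfies

$$
J(\mu)-J(\bar\mu)=\rho\,a(z,z)+\int_\Omega\big[\Phi(z,\mu)+L_0(x,y_0+z)-L_0(x,y_0)-gz\big]dx\ge0.
$$

The convergence of costs in Theorem 2.2 remains valid after adding $L_0$, because the states converge uniformly. Hence $J(\bar\mu)=\inf(\mathrm P_{e,L_0})$.

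If $u\in\mathcal U_{ad}$ attained this value, then (5.1) would force $z=0$ and $\Phi(0,u)=0$ a.e. Thus $u(x)\in M_0$ and $f(y_0,u(x))=w_0$ a.e. This contradicts the choice of $w_0$. ∎

**Theorem 5.2.** *Assume (A1) and (A2), and let $f$ and $L$ be independent of $x$.*

*(i) Problem $(\mathrm P_{e,L_0})$ has a solution for every $e\in L^\infty(\Omega)$ and every $L_0=L_0(x,y)$ satisfying (A2) if and only if (C) holds. If (C) fails, there is a counterexample with $L_0$ convex in $y$.*

*(ii) Let $f_y$ and $L_y$ be locally Lipschitz in $y$, uniformly in $s$. Suppose that (C) fails and $K$ is finite, or that (C) fails at a point with positive slope. Then there are $e,y_d\in L^\infty(\Omega)$ and $\kappa>0$ such that $(\mathrm P_{e,L_0})$ has no solution for $L_0=\frac\kappa2(y-y_d)^2$.*

*(iii) If $Q(y_0)$ is not convex, there are $e\in L^\infty(\Omega)$ and $\kappa>0$ such that $(\mathrm P_{e,L_0})$ has no solution for $L_0=\kappa|y-y_0|$.*

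*Proof of (i).* Condition (C) is unaffected by $e$ and $L_0$, so sufficiency follows from Theorem 4.1.

Let (C) fail at $(y_0,\varphi_0)$ with slope $\rho\ge0$, and let $b$ be the value of $H_y-\rho f$ on $M_0$. Then

$$
\Phi(0,s)=\Phi_t(0,s)=0\quad\forall s\in M_0. \tag{5.2}
$$

Put $m(t)=\min_s\Phi(t,s)$. We show that its negative part satisfies $m(t)^-=o(|t|)$. Let $t_j\to0$ with corresponding minimizers $s_j$. Every limit point of $\{s_j\}$ belongs to $M_0$. Hence, with intermediate points $\tau_j\to0$,

$$
m(t_j)\ge\Phi(t_j,s_j)-\Phi(0,s_j)=t_j\Phi_t(\tau_j,s_j)=o(|t_j|).
$$

It follows that

$$
\beta(r)=\sup\{m(t)^-/|t|:0<|t|\le\min(r,R)\}
$$

is bounded and nondecreasing, with $\beta(0+)=0$. The function $\tilde\beta(r)=\int_1^2\beta(\theta r)\,d\theta$ has the same properties, is continuous, and majorizes $\beta$. Therefore

$$
k(t)=t^2+\int_0^{2|t|}\tilde\beta(r)\,dr
$$

is convex and of class $C^1$, and $k(t)\ge t^2+m(t)^-$ for $|t|\le R$. The cost $L_0(x,y)=k(y-y_0)+g(x)(y-y_0)$ satisfies (A2) and (5.1). Lemma 5.1 completes the proof.

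*Proof of (ii).* It is enough to find data as in Lemma 5.1 with

$$
\Phi(t,s)\ge-Ct^2\quad\text{for small }|t|\text{ and all }s\in K. \tag{5.3}
$$

Indeed, (5.3) then holds for $|t|\le R$ with a larger $C$, and (5.1) follows with $\kappa>2C$ and $y_d=y_0-g/\kappa$.

If $K$ is finite, we take the data from the proof of (i). Then (5.3) follows from (5.2) for $s\in M_0$, and from $\Phi(0,s)>0$ for $s\notin M_0$.

Now let $K$ be arbitrary and $\rho>0$. We move $y_0$ slightly. Choose $\sigma>0$ with $|f(y_0,s)-w_0|>2\sigma$ on $M_0$, and set

$$
K_\pm=\{s\in K:\pm(f(y_0,s)-w_0)\ge2\sigma\}.
$$

Both sets meet $M_0$. For $(y,\varphi)$ near $(y_0,\varphi_0)$, compactness gives

$$
M(y,\varphi)\subset K_-\cup K_+,\qquad \pm(f(y,s)-w_0)\ge\sigma\ \text{ on }K_\pm.
$$

Near $(y_0,\varphi_0)$, the difference $\min_{K_+}H-\min_{K_-}H$ is continuous and strictly increasing in $\varphi$, and it vanishes at that point. So there is a continuous function $\pi$, defined near $y_0$ with $\pi(y_0)=\varphi_0$, such that $M(y,\pi(y))$ meets both $K_-$ and $K_+$.

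Put $d(y)=\min_KH(y,\pi(y),\cdot)$. For $|w-w_0|\le\sigma$, we have

$$
\begin{gathered}
d(y)-\pi(y)w=\min_{s_\pm\in K_\pm}\big[\theta L(y,s_+)+(1-\theta)L(y,s_-)\big],\\
\theta=\frac{w-f(y,s_-)}{f(y,s_+)-f(y,s_-)}.
\end{gathered}
$$

The functions under the minimum have uniformly Lipschitz derivatives in $y$. Hence the left-hand side is semiconcave, and it has a second order Taylor expansion at almost every $y$. Using two values of $w$, we see that $\pi$ and $d$ have such expansions almost everywhere.

Let $y_1$ be such a point, and put $\varphi_1=\pi(y_1)$ and $\rho_1=-\pi'(y_1)$. For $s\in M(y_1,\varphi_1)$, the nonnegative function $H(y,\pi(y),s)-d(y)$ vanishes at $y_1$. Thus

$$
H_y(y_1,\varphi_1,s)-\rho_1f(y_1,s)=d'(y_1).
$$

Subtract these identities for one minimizer in $K_+$ and one in $K_-$. As $y_1\to y_0$, the limit points of these minimizers lie in $M_0\cap K_\pm$, and therefore $\rho_1\to\rho$.

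Fix $y_1$ with $\rho_1>0$. The number $w_0$ lies in $\operatorname{co}f(y_1,M(y_1,\varphi_1))$ but not in $f(y_1,M(y_1,\varphi_1))$. With $(y_1,\varphi_1,\rho_1,d'(y_1))$ in place of $(y_0,\varphi_0,\rho,b)$, we obtain

$$
\Phi(t,s)=H(y_1+t,\pi(y_1+t),s)-d(y_1+t)+O(t^2)\ge-Ct^2
$$

uniformly in $s$. This is (5.3).

*Proof of (iii).* By Remark 4.2, $f(y_0,M(y_0,\varphi_0))$ is not an interval for some $\varphi_0$. Take $\rho=b=0$. Then $\Phi(t,s)\ge-C|t|$ for $|t|\le R$, and (5.1) holds for $\kappa>C+\|g\|_\infty$. ∎

If $K$ is infinite and (C) fails only with slope zero, part (i) provides a counterexample of class $C^1$. We do not claim that a quadratic one exists in that case.

## 6. Examples

**Example 6.1 (the effect of a Tikhonov term).** Let $K=[-1,1]$, $\nu>0$, and $e,y_d\in L^\infty(\Omega)$. We consider

$$
\begin{gathered}
\min\ \frac12\int_\Omega(y-y_d)^2dx+\frac\nu2\int_\Omega u^2dx,\\
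-\Delta y+y=\exp(-y)\,g_i(u)+e\ \text{ in }\Omega,\qquad\partial_ny=0\ \text{ on }\Gamma,
\end{gathered}
$$

with $g_1(s)=2-s^4$ or $g_2(s)=1+s^4$. Both functions have range $[1,2]$, so the two equations have the same attainable states. For $\nu=0$, both problems would be solvable by [3].

For $\nu>0$, the set $M$ equals $\{0\}$ or $\{-1,1\}$, except on the curve

$$
\varphi=\tfrac\nu2\exp(y)\quad(i=1),\qquad\qquad\varphi=-\tfrac\nu2\exp(y)\quad(i=2).
$$

On this curve, $M=\{-1,0,1\}$, the set $f(M)$ consists of two points, and the slope is $-\varphi$. In particular, $Q(x,y)$ is nonconvex for every $(x,y)$ in both cases.

For $i=1$, the slope is negative and (C) holds. Theorem 4.1 gives an optimal control for all $\nu$, $e$, and $y_d$.

For $i=2$, the slope is positive. In Lemma 5.1, take $f=\exp(-y)g_2(s)$, $L=\nu s^2/2$, and

$$
y_0=0,\qquad\varphi_0=-\nu/2,\qquad\rho=\nu/2,\qquad b=0,\qquad w_0=3/2.
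$$

Since $(1+t)\exp(-t)\le1$,

$$
\Phi(t,s)=\frac\nu2\big[s^2+1-(1+t)\exp(-t)(1+s^4)\big]\ge\frac\nu2(s^2-s^4)\ge0.
$$

Hence, for every $\nu>0$, the problem with $e\equiv-3/2$ and $y_d\equiv5\nu/4$ has no solution.

**Example 6.2 (optimal potentials and optimal sets).** Let $K\subset[0,\infty)$ be compact, and let $j:K\to\mathbb R$ be continuous and strictly decreasing. For $e\in L^\infty(\Omega)$ and $L_0$ satisfying (A2), consider

$$
\min\int_\Omega\big[L_0(x,y)+j(u)\big]dx,\qquad Ay+uy=e.
$$

For $s_1\ne s_2$, we have

$$
[f][L_y]-[L][f_y]=(j(s_1)-j(s_2))(s_1-s_2)<0.
$$

So (C⁺) holds. An optimal control exists, and minimizing sequences are relatively compact in $L^q(\Omega)$ for $q<\infty$. No convexity of $K$ or $j$, no monotonicity of $L_0$, and no sign of $e$ is needed.

In particular, take $K=\{0,V\}$ with $V>0$, and $j(s)=\alpha(1-s/V)$. The problem becomes

$$
\min_{\mathcal O\subset\Omega\text{ measurable}}\ \int_\Omega L_0(x,y)\,dx+\alpha|\mathcal O|,\qquad Ay+V\chi_{\Omega\setminus\mathcal O}\,y=e.
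$$

It has a solution for all such $e$ and $L_0$ if and only if $\alpha>0$. Indeed, for $\alpha\le0$, condition (C) fails at $(y,\varphi)=(1,-\alpha/V)$ with slope $-\alpha/V\ge0$. Theorem 5.2(ii) then gives a source and a quadratic tracking cost for which no optimal set exists.
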